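# Exact Breakdown Criteria for the Doubling Algorithm for $M$-Matrix Riccati Equations Based on a Rational Transformation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the doubling algorithm for nonsymmetric algebraic Riccati equations with a nonsingular $M$-matrix, started from a real rational transformation $f$ of any degree $d$. The diagonal entries of the two diagonal blocks are bounded by $a$ and $b$, and the order is arbitrary. We prove that the initial process is well defined for all these equations if and only if $f$ has no pole at $b$, no zero at $-a$, and two explicit $d\times d$ matrices have joint spectral radius at most one. The same test, applied to all powers $f^{2^k}$, characterizes the transformations that never break down. For $d\le2$, these are exactly the transformations whose modulus separates two discs containing the eigenvalues. This gives the exact parameter region of the generalized transformation of Tang, Huang and Dong. When its first two parameters equal $a$ and $b$, the third can be lowered to $ab/(a+b)$ and no further. If the degree and the order are unrestricted, no margin of separation is sufficient: we construct examples with arbitrarily strong separation that break down at any prescribed step.

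**AMS subject classifications**: 15A24, 65F45, 15A60

**Key words**: Rational transformation, doubling algorithm, breakdown, joint spectral radius, nonsymmetric algebraic Riccati equation.

## 1 Introduction

We are concerned with the nonsymmetric algebraic Riccati equation

$$XCX-AX-XD+B=0 \tag{1.1}$$

and the dual equation

$$YBY-DY-YA+C=0, \tag{1.2}$$

where $A\in\mathbb R^{m\times m}$, $D\in\mathbb R^{n\times n}$, and

$$K=\begin{pmatrix}D&-C\\-B&A\end{pmatrix} \tag{1.3}$$

is an $M$-matrix. Such equations occur in transport theory [14] and in fluid queues [1,17], where the minimal nonnegative solutions are required. A doubling algorithm computes them by applying a scalar transformation to

$$\mathcal H=\begin{pmatrix}D&-C\\B&-A\end{pmatrix}, \tag{1.4}$$

reducing the result to a standard form, and squaring it repeatedly. The SDA [11] uses a Cayley transformation, the SDA-ss [4] uses $1-z/\gamma$, and the ADDA [19] uses $(z-\beta)/(z+\alpha)$. Tang, Huang and Dong [18] introduced the transformation of degree two

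$$(1-z/\gamma)\,\frac{z-\beta}{z+\alpha}, \tag{1.5}$$

and called the resulting algorithm DAGT. They suggested that injectivity can be given up, since what matters is where the eigenvalues are sent, and they raised the possibility of using higher orders.

The analyses in [4,11,18,19], and their extensions to singular $K$ [9,10], exclude breakdown by keeping the iterates sign-definite. This requires large parameters. Let $a$ and $b$ be the largest diagonal entries of $A$ and $D$. In [18], $\alpha=a$ and $\beta=b$, while $\gamma$ is at least $\max\{a^2/b,b^2/a\}$ and also depends on ratios of entries of $K$. Whether $\gamma=b$ is allowed is left unresolved there.

Less is known without sign conditions. Parameter selection from eigenvalue regions is studied in [13]. For a fixed equation, the iteration underlying the ADDA breaks down only on a null set of parameters [12], and a pivoted doubling algorithm that controls the size of the iterates is proposed in [15]. These results do not identify the transformations that are safe for every equation in a given class.

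In this paper we characterize those transformations, for the nonsingular $M$-matrices with given diagonal bounds. First, a breakdown of the initial process on some equation of some order is shown to be equivalent to the instability of a pair of $d\times d$ matrices, where $d$ is the degree of the transformation. Second, in degree at most two, the location of the transformed eigenvalues decides the matter, as suggested in [18]. This yields a necessary and sufficient condition on the parameters of (1.5). Third, this principle fails in high degree, even for transformations that separate the eigenvalues by an arbitrarily large factor.

We use several known ideas. The first result relies on the Berger–Wang theorem [2]. The quadratic identity behind the second is of the kind used for algebraic stability and circle contractivity of Runge–Kutta methods [5,6]. Doubling is related to scaling and squaring in [16], and our separation condition resembles dichotomic stability for boundary value problems [7]. The third result combines the fluid interpretation of (1.1) with Fejér's bounded polynomials with large partial sums [20].

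Section 2 describes the algorithm and collects some lemmas. Section 3 treats the initial process. Section 4 treats convergence and degree two. The counterexample is constructed in Section 5, and Section 6 contains small numerical examples.

**Notation.** Inequalities $\ge$ between matrices are entrywise, and $\succeq$ is the positive semidefinite order. We write $\sigma(\cdot)$ for the spectrum, $\rho(\cdot)$ for the spectral radius and $\mathbf 1$ for a vector of ones. A vector $u\in\mathbb C^{n+m}$ has blocks $u_1\in\mathbb C^n$ and $u_2\in\mathbb C^m$. We put $\Pi_1=\operatorname{diag}(I_n,0)$, $\Pi_2=\operatorname{diag}(0,I_m)$ and $J=\Pi_1-\Pi_2$.

## 2 Rational transformations and some lemmas

Fix $a,b>0$. Let $\mathcal K$ be the set of nonsingular $M$-matrices (1.3), with any $m,n\ge1$, such that $A_{ii}\le a$ and $D_{ii}\le b$ for all $i$. With $\Lambda=b\Pi_1+a\Pi_2$, write

$$K=\Lambda(I-P),\qquad \mathcal H=J\Lambda(I-P). \tag{2.1}$$

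Then $K\in\mathcal K$ if and only if $P\ge0$ and $\rho(P)<1$. The following facts are standard [3,8].

**Lemma 2.1.** *Let $K$ be a nonsingular or an irreducible singular $M$-matrix. Then (1.1) and (1.2) have minimal nonnegative solutions $\Phi$ and $\Psi$, which are positive if $K$ is irreducible. The matrices $R=D-C\Phi$ and $S=A-B\Psi$ are $M$-matrices, nonsingular if $K$ is nonsingular, and*

$$\mathcal HV=V\begin{pmatrix}R&0\\0&-S\end{pmatrix},\qquad V=\begin{pmatrix}I&\Psi\\ \Phi&I\end{pmatrix}.$$

If at least one of $R,S$ is nonsingular, we call $K$ *noncritical*. In that case $\sigma(R)$ and $\sigma(-S)$ are disjoint, so $V$ is nonsingular. Under the diagonal bounds we have $bI-R\ge0$ and $aI-S\ge0$. By the Perron–Frobenius theorem,

$$\sigma(R)\subset\mathbb D_+=\{z:|z-b|\le b\},\qquad \sigma(-S)\subset\mathbb D_-=\{z:|z+a|\le a\}.$$

Each spectrum lies in the interior of its disc if the corresponding matrix is nonsingular.

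A *transformation* is a nonconstant rational function $f=p/q$ with coprime real polynomials $p$ and $q$. Its degree is $d=\max\{\deg p,\deg q\}$.

**Algorithm 2.1.** *Step $0$ (initial process).* Multiply $p(\mathcal H)-\lambda q(\mathcal H)$ on the left by a nonsingular matrix to obtain

$$\begin{pmatrix}E_0&0\\-H_0&I\end{pmatrix}-\lambda\begin{pmatrix}I&-G_0\\0&F_0\end{pmatrix}.$$

*Step $k+1$, for $k\ge0$.* Compute

$$\begin{aligned}
E_{k+1}&=E_k(I-G_kH_k)^{-1}E_k,& G_{k+1}&=G_k+E_k(I-G_kH_k)^{-1}G_kF_k,\\
F_{k+1}&=F_k(I-H_kG_k)^{-1}F_k,& H_{k+1}&=H_k+F_k(I-H_kG_k)^{-1}H_kE_k.
\end{aligned}$$

A step *breaks down* if it cannot be carried out. Multiplying $f$ by a nonzero constant only rescales $E_k$ and $F_k$.

**Definition 2.1.** A transformation $f$ is *admissible* if no step breaks down for any $K\in\mathcal K$. It is *separating* if $f(0)$ is finite and nonzero, $|f|\le|f(0)|$ on $\mathbb D_+$, and $|f|\ge|f(0)|$ on $\mathbb D_-$. Poles in $\mathbb D_-$ are allowed.

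The next two lemmas are versions of familiar facts about doubling. Put

$$Z_k=\Pi_1\,q(\mathcal H)^{2^k}+\Pi_2\,p(\mathcal H)^{2^k}.$$

**Lemma 2.2.** *Steps $0,\dots,k$ can be carried out if and only if $Z_0,\dots,Z_k$ are nonsingular. In that case, with $\nu=2^k$, the subspace $\Gamma_k=\{(u,u'):p(\mathcal H)^\nu u=q(\mathcal H)^\nu u'\}$ is described by*

$$u_1'=E_ku_1+G_ku_2',\qquad u_2=H_ku_1+F_ku_2'. \tag{2.2}$$

*Proof.* Choose polynomials with $sq^\nu+tp^\nu=1$. The elements of $\Gamma_k$ are exactly the pairs $(q(\mathcal H)^\nu v,\,p(\mathcal H)^\nu v)$, and $v=s(\mathcal H)u+t(\mathcal H)u'$ is unique. Moreover, $Z_kv$ has blocks $u_1$ and $u_2'$. Hence $\Gamma_k$ has a description (2.2) if and only if $Z_k$ is nonsingular. Matrices of full row rank have the same kernel exactly when they differ by a nonsingular left factor. This proves the case $k=0$.

Suppose that (2.2) holds for $k$. Applying the parametrization twice shows that the triples with $(u,u')\in\Gamma_k$ and $(u',u'')\in\Gamma_k$ are exactly

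$$\big(q(\mathcal H)^{2\nu}v,\ p(\mathcal H)^\nu q(\mathcal H)^\nu v,\ p(\mathcal H)^{2\nu}v\big).$$

Thus $Z_{k+1}$ is singular if and only if some nonzero triple has $u_1=0$ and $u_2''=0$. By (2.2), this means that $u_1'=G_ku_2'$, $u_2'=H_ku_1'$ has a nonzero solution, that is, $I-G_kH_k$ and $I-H_kG_k$ are singular. If they are nonsingular, eliminating $u'$ gives (2.2) for $k+1$ with the formulas of Algorithm 2.1. $\square$

**Lemma 2.3.** *Let $K$ be noncritical, and let $f$ have no pole in $\sigma(R)$ and no zero in $\sigma(-S)$. Put $\mathcal R=f(R)$, $\mathcal S=(1/f)(-S)$ and $\kappa=\rho(\mathcal R)\rho(\mathcal S)$.*

*(a) $Z_k$ is singular if and only if $\det(I-\Phi\mathcal R^{2^k}\Psi\mathcal S^{2^k})=0$.*

*(b) If no step breaks down and $\kappa<1$, then*

$$\limsup_{k\to\infty}\|\Phi-H_k\|^{1/2^k}\le\kappa,\qquad \limsup_{k\to\infty}\|\Psi-G_k\|^{1/2^k}\le\kappa. \tag{2.3}$$

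*Proof.* Let $\nu=2^k$. Part (a) follows from

$$Z_kV=\begin{pmatrix}I&\Psi\mathcal S^\nu\\ \Phi\mathcal R^\nu&I\end{pmatrix}\begin{pmatrix}q(R)^\nu&0\\0&p(-S)^\nu\end{pmatrix}. \tag{2.4}$$

For (b), apply (2.2) to the two invariant subspaces in Lemma 2.1. This gives $\Phi-H_k=F_k\Phi\mathcal R^\nu$ and $F_k=(I-H_k\Psi)\mathcal S^\nu$. With $W_k=\mathcal S^\nu\Phi\mathcal R^\nu$, we obtain

$$(\Phi-H_k)(I-\Psi W_k)=(I-\Phi\Psi)W_k.$$

Since $\limsup\|W_k\|^{1/\nu}\le\kappa<1$, the first bound follows. The second is symmetric. $\square$

We call $\kappa$ the *convergence factor*. The last lemma uses a standard circulant embedding to allow complex test matrices.

**Lemma 2.4.** *Let $P$ be a complex matrix with $\|P\|_\infty<1$, and form $\mathcal H$ by (2.1). If $Z_k$ is singular for this $\mathcal H$, then $Z_k$ is singular for some $K\in\mathcal K$.*

*Proof.* Choose $l\ge3$ with $\cos(\pi/l)>\|P\|_\infty$, and let $\omega=e^{2\pi i/l}$. The convex hull of the powers of $\omega$ contains the disc of radius $\cos(\pi/l)$. Hence $P_{ij}=\sum_s c_{ijs}\omega^s$ with $c_{ijs}\ge0$ and $\sum_sc_{ijs}\le|P_{ij}|/\cos(\pi/l)$.

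Replace each $P_{ij}$ by the block $\sum_sc_{ijs}\Omega^s$, where $\Omega$ is the cyclic permutation matrix of order $l$. The resulting matrix $\widetilde P$ is nonnegative and $\|\widetilde P\|_\infty<1$, so it defines an element of $\mathcal K$. If $\Omega y=\omega y$ with $y\ne0$, then $\widetilde P(v\otimes y)=(Pv)\otimes y$. Therefore $Z_kv=0$ implies $\widetilde Z_k(v\otimes y)=0$. $\square$

## 3 Initial process based on a rational transformation

Suppose that $q(b)p(-a)\ne0$. Let $\mathcal V$ be the space of polynomials of degree less than $d$. Define two linear operators on $\mathcal V$ by

$$T_+r=\frac{r-\dfrac{r(b)}{q(b)}\,q}{1-z/b},\qquad T_-r=\frac{r-\dfrac{r(-a)}{p(-a)}\,p}{1+z/a}. \tag{3.1}$$

Both divisions are exact. We identify $T_\pm$ with $d\times d$ matrices, which depend only on $f$, $a$ and $b$. Their joint spectral radius is

$$\hat\rho(f)=\lim_{l\to\infty}\ \max_{s_1,\dots,s_l\in\{+,-\}}\|T_{s_l}\cdots T_{s_1}\|^{1/l}.$$

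By the Berger–Wang theorem [2], $\hat\rho(f)$ equals the supremum of $\rho(T_{s_l}\cdots T_{s_1})^{1/l}$ over all finite products.

**Lemma 3.1.** *Let $q(b)p(-a)\neq0$, let $P$ be any complex matrix, and form $\mathcal H$ by (2.1). Then $Z_0$ is singular if and only if there is a nonzero linear map $\ell:\mathcal V\to\mathbb C^{n+m}$ such that*

$$\Pi_1\ell=\Pi_1P\,\ell\,T_+,\qquad \Pi_2\ell=\Pi_2P\,\ell\,T_-. \tag{3.2}$$

*Proof.* From (2.1),

$$\Pi_1(I-\mathcal H/b)=\Pi_1P,\qquad \Pi_2(I+\mathcal H/a)=\Pi_2P. \tag{3.3}$$

Together with (3.1), this gives, for every $r\in\mathcal V$,

$$\begin{aligned}
\Pi_1r(\mathcal H)&=\Pi_1P\,(T_+r)(\mathcal H)+\frac{r(b)}{q(b)}\,\Pi_1q(\mathcal H),\\
\Pi_2r(\mathcal H)&=\Pi_2P\,(T_-r)(\mathcal H)+\frac{r(-a)}{p(-a)}\,\Pi_2p(\mathcal H).
\end{aligned} \tag{3.4}$$

If $Z_0v=0$ with $v\ne0$, then $\ell(r)=r(\mathcal H)v$ is a nonzero solution of (3.2).

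Conversely, let $\ell\neq0$ satisfy (3.2). For $\deg s\le d-2$, we have $T_+((1-z/b)s)=s$ and $T_-((1+z/a)s)=s$. Substituting these polynomials in (3.2) and using (3.3) gives $\Pi_i\ell(zs)=\Pi_i\mathcal H\ell(s)$ for $i=1,2$. Hence $\ell(r)=r(\mathcal H)v$ on $\mathcal V$, where $v=\ell(1)\ne0$. Comparing (3.2) with (3.4) for $r=1$ gives $\Pi_1q(\mathcal H)v=0$ and $\Pi_2p(\mathcal H)v=0$. $\square$

**Theorem 3.1.** *The initial process can be carried out for every $K\in\mathcal K$ if and only if*

$$q(b)p(-a)\ne0\qquad\text{and}\qquad\hat\rho(f)\le1. \tag{3.5}$$

*Consequently, $f$ is admissible if and only if $q(b)p(-a)\neq0$ and $\hat\rho(f^{2^k})\le1$ for every $k\ge0$.*

*Proof.* For $K=\Lambda$ we have $Z_0=q(b)\Pi_1+p(-a)\Pi_2$, so the first condition is necessary. Assume it from now on.

Put $s(i)=+$ for indices in the first block and $s(i)=-$ for those in the second. Represent $\ell$ by a matrix with rows $\ell_i$. Then (3.2) reads

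$$\ell_i=\sum_jP_{ij}\,\ell_j\,T_{s(i)}. \tag{3.6}$$

Suppose that $\hat\rho(f)\le1$ and $K\in\mathcal K$. Iterating (3.6) $l$ times and using $P\ge0$, we obtain

$$\max_i\|\ell_i\|\le\|P^l\|_\infty\ \max_{s_1,\dots,s_l}\|T_{s_l}\cdots T_{s_1}\|\ \max_i\|\ell_i\|.$$

The product of the first two factors tends to zero, because $\rho(P)\hat\rho(f)<1$. Thus $\ell=0$, and $Z_0$ is nonsingular.

Suppose instead that $\hat\rho(f)>1$. By the Berger–Wang theorem there are signs $s_1,\dots,s_l$, a row vector $y\ne0$ and a number $\zeta$ with

$$y\,T_{s_l}\cdots T_{s_1}=\zeta y,\qquad|\zeta|>1.$$

Choose $\theta$ with $\theta^l=1/\zeta$. Take indices $1,\dots,l$ modulo $l$, and put index $i$ in the block determined by $s_i$. Set $P_{i,i+1}=\theta$, with all other entries zero. If one block is empty, add to it an index with a zero row and a zero column.

Define $\ell_{l+1}=y$ and $\ell_i=\theta\ell_{i+1}T_{s_i}$ for $i=l,\dots,1$. Then $\ell_1=y$, so this is a nonzero solution of (3.6), with a zero row for any added index. Since $\|P\|_\infty=|\theta|<1$, Lemmas 3.1 and 2.4 give $K\in\mathcal K$ with $Z_0$ singular.

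Finally, $Z_k$ for $f$ is $Z_0$ for $f^{2^k}$. The last assertion therefore follows from Lemma 2.2. $\square$

**Remark 3.1.** Breakdown is a nongeneric event, but it affects nearby equations. The subspace $\Gamma_k$ depends continuously on $K$. Hence $(E_k,F_k,G_k,H_k)$ cannot stay bounded along a sequence of equations converging to one for which $Z_k$ is singular.

## 4 Separation and convergence

We first show that separation is necessary in every degree.

**Theorem 4.1.** *Every admissible transformation is separating. For an admissible transformation and $K\in\mathcal K$, we have $\kappa<1$, and (2.3) holds.*

*Proof.* Both discs contain $0$, and $f$ is nonconstant. Hence $f$ is separating exactly when $\sup_{\mathbb D_+}|f|\le\inf_{\mathbb D_-}|f|$. If this fails, there are interior points $z_\pm\in\mathbb D_\pm$ with $0<|f(z_-)|<|f(z_+)|<\infty$. For large $k$, choose $\theta$ with $\theta^2=(f(z_-)/f(z_+))^{2^k}$, and set

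$$V=\begin{pmatrix}1&\theta\\\theta&1\end{pmatrix},\qquad \mathcal H=V\begin{pmatrix}z_+&0\\0&z_-\end{pmatrix}V^{-1}.$$

The computation (2.4) shows that $Z_k$ is singular. As $k\to\infty$, the corresponding matrix $P$ tends to $\operatorname{diag}(1-z_+/b,\,1+z_-/a)$. Thus $\|P\|_\infty<1$ for large $k$. By Lemmas 2.4 and 2.2, $f$ is not admissible.

If $f$ is separating, the maximum principle applied to $f$ and $1/f$ makes both separating inequalities strict in the interiors of the discs. Thus $\kappa<1$ for $K\in\mathcal K$, and Lemma 2.3(b) applies. $\square$

The converse in degree two rests on a sufficient condition that holds in every degree.

**Lemma 4.1.** *Let $U$ be a real square matrix such that $\sigma(U+U^T)\subset[-1/a,1/b]$. Let $c>0$, and let $e$ be the first unit vector. Suppose that*

$$p(z)=\det(I-zU-cz\,ee^T),\qquad q(z)=\det(I-zU+cz\,ee^T) \tag{4.1}$$

*are coprime. Then $f=p/q$ is admissible. Moreover, no step breaks down for an irreducible singular $M$-matrix with the same diagonal bounds.*

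*Proof.* In both cases $P\ge0$, and there are positive vectors $x,\tilde x$ with $Px\le x$ and $P^T\tilde x\le\tilde x$. Put $W=\operatorname{diag}(\tilde x_i/x_i)$. The Cauchy–Schwarz inequality gives $(Pv)_i^2\le x_i\sum_jP_{ij}v_j^2/x_j$ for real $v$. Multiplying by $W_{ii}$ and summing yields $W\succeq P^TWP$.

Let $\Sigma=W\Lambda^{-1}J$. For $\mu\in[-1/a,1/b]$ we have $\mu J\preceq\Lambda^{-1}$. Therefore (2.1) gives

$$\begin{aligned}
\mathcal H^T\Sigma+\Sigma\mathcal H-\mu\mathcal H^T\Sigma\mathcal H
&\succeq(I-P)^TW+W(I-P)-(I-P)^TW(I-P)\\
&=W-P^TWP\succeq0.
\end{aligned} \tag{4.2}$$

Next, put $\chi(z)=\det(I-zU)$, $y(z)=\operatorname{adj}(I-zU)e$ and $\tau(z)=cz\,e^Ty(z)$. Then $q=\chi+\tau$, $p=\chi-\tau$ and $(I-zU)y=\chi e$. Consequently,

$$\begin{aligned}
q(w)q(z)-p(w)p(z)&=2\big(\chi(w)\tau(z)+\tau(w)\chi(z)\big)\\
&=2c\,y(w)^T\big((w+z)I-wz(U+U^T)\big)y(z)\\
&=\sum_i(w+z-\mu_iwz)\,r_i(w)r_i(z).
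\end{aligned}$$

Here the $\mu_i$ are the eigenvalues of $U+U^T$, and the $r_i$ are real polynomials obtained by diagonalizing it orthogonally. Replace each monomial $w^iz^j$ by $(\mathcal H^T)^i\Sigma\mathcal H^j$. By (4.2), the form $Q(u)=u^T\Sigma u$ satisfies

$$Q(p(\mathcal H)v)\le Q(q(\mathcal H)v)\qquad\text{for all real }v. \tag{4.3}$$

Suppose that $Z_kv=0$ with $v$ real, and put $u=q(\mathcal H)^{2^k}v$ and $u'=p(\mathcal H)^{2^k}v$. Repeated use of (4.3) gives $Q(u')\le Q(u)$. On the other hand, $u_1=0$ and $u_2'=0$. The form $Q$ is positive definite on the first block and negative definite on the second, so $u=u'=0$. Coprimality gives $v=0$. $\square$

**Theorem 4.2.** *A transformation of degree at most two is admissible if and only if it is separating.*

*Proof.* By Theorem 4.1, only sufficiency remains. Let $f$ be separating, and normalize $p(0)=q(0)=1$. Write $f(z)=1+f_jz^j+O(z^{j+1})$ with $f_j\ne0$. The disc $\mathbb D_+$ contains a segment from $0$ in every direction $|\vartheta|<\pi/2$. Hence $f_j\cos j\vartheta\le0$ for all these $\vartheta$, which forces $j=1$ and $f_1<0$.

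With $c=-f_1/2>0$, we can therefore write

$$\tau:=\frac{q-p}2=cz(1-m_2z),\qquad \chi:=\frac{q+p}2=(1-m_1z)(1-m_2z)+rz^2, \tag{4.4}$$

where $m_1,m_2,r$ are real. In degree one we take $m_2=r=0$. In degree two, coprimality implies $r\ne0$. Consider

$$F(w)=c\,\frac{1+f(1/w)}{1-f(1/w)}=w-m_1+\frac r{w-m_2},$$

and let $\mathcal I=[-1/(2a),\,1/(2b)]$. Inversion maps the interiors of $\mathbb D_+$ and $\mathbb D_-$ onto the half-planes $\operatorname{Re}w>1/(2b)$ and $\operatorname{Re}w<-1/(2a)$. By the maximum principle, $F$ is finite on both half-planes. Its real part is positive on the first and negative on the second.

Letting $\operatorname{Im}w\to\infty$ shows that $m_1\in\mathcal I$. In degree two, the pole $m_2$ also lies in $\mathcal I$. Furthermore,

$$(w-m_1)(w-m_2)+r=(w-m_2)F(w)>0\qquad\text{for real }w\notin\mathcal I. \tag{4.5}$$

Choose $U=(m_1)$ in degree one. In degree two, choose

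$$U=\begin{pmatrix}m_1&-\sqrt r\\\sqrt r&m_2\end{pmatrix}\ \text{ if }r>0,\qquad U=\begin{pmatrix}m_1&\sqrt{-r}\\\sqrt{-r}&m_2\end{pmatrix}\ \text{ if }r<0.$$

In each case (4.1) holds. The eigenvalues of $(U+U^T)/2$ lie in $\mathcal I$: for $r\ge0$ they are the diagonal entries, and for $r<0$ this follows from (4.5). Lemma 4.1 completes the proof. $\square$

We can now determine all admissible parameters of the DAGT.

**Corollary 4.1.** *Let $\alpha,\beta,\gamma>0$ and $s=\alpha^{-1}+\beta^{-1}+\gamma^{-1}$. The transformation (1.5) is admissible if and only if*

$$-\frac1a\le\frac{\beta^{-2}+\gamma^{-2}-\alpha^{-2}}s\le\frac1b\qquad\text{and}\qquad\frac2{\beta\gamma s}\le\frac1b. \tag{4.6}$$

*For $\alpha=a$ and $\beta=b$, this is equivalent to*

$$\gamma\ge\frac{ab}{a+b}. \tag{4.7}$$

*Proof.* Take $p=(1-z/\gamma)(1-z/\beta)$ and $q=1+z/\alpha$. Then (4.4) gives

$$c=\frac s2,\quad m_1=\frac{\beta^{-2}+\gamma^{-2}-\alpha^{-2}}{2s},\quad m_2=\frac1{\beta\gamma s},\quad r=m_2\Big(m_2+\frac1\alpha\Big)>0.$$

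By the preceding proof, admissibility is equivalent to $m_1,m_2\in\mathcal I$, which is (4.6).

Now let $\alpha=a$ and $\beta=b$, and write $u=1/a$, $v=1/b$, $t=1/\gamma$. The lower bound in (4.6) always holds. The two upper bounds become $(t-u-v)(t+u)\le0$ and $t\le u+v$. $\square$

**Remark 4.1.** Condition (4.7) includes $\gamma=b$ and does not involve the off-diagonal entries. Its threshold is at most half the value of $\gamma$ used in [18]. Under (4.6), Lemma 4.1 also excludes breakdown for irreducible singular $K$ with the same diagonal bounds. If such a $K$ is noncritical, one of the two spectra lies in the interior of its disc, so $\kappa<1$ and (2.3) holds. We do not claim that the iterates are nonnegative or monotone throughout (4.6).

**Remark 4.2.** Inequality (4.3) passes to products. Hence any product of separating factors of degree at most two, with no cancellation between numerators and denominators, is admissible.

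## 5 Breakdown for transformations of high degree

We now show that Theorem 4.2 does not extend to all degrees, even under a much stronger separation hypothesis.

We use the following known interpretation [1,17]. Let $-K$ generate an irreducible Markov chain. Attach to it a *level* that starts at $0$, rises at unit speed in the first block, and falls at unit speed in the second.

- The entry $\Phi_{ij}$ is the probability that, starting in state $i$ of the second block, the level returns to $0$ and first does so in state $j$. The same holds for $\Psi$ with the blocks interchanged.
- Starting in the first block, the state at the first passage to level $t$ is a Markov chain in $t\geq0$, possibly killed, with generator $-R$.
- Starting in the second block, the state at the first passage to level $-t$ is such a chain with generator $-S$.

For an integer $N\ge1$, put

$$n=2500(N+1)^2,\qquad\delta=15\sqrt n,\qquad\Delta=50\sqrt n,$$

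so that $n=(N+1)\Delta$. Let $-K_N$ generate the chain that runs through the cycle

$$v_0\to u_1\to\cdots\to u_n\to v_1\to\cdots\to v_n\to v_0.$$

The $u_i$ form the first block and the $v_i$ form the second. The state $v_0$ is left at rate $1/\delta$, and every other state at rate $1$.

The mean change of level per cycle is $-\delta$, so the level tends to $-\infty$. Hence $R$ is nonsingular, $\Psi\mathbf 1=\mathbf 1$ and $S\mathbf 1=0$. Since $\Psi>0$, the matrix $S$ is irreducible. Let $w$ be the probability vector with $w^TS=0$. For $g$ analytic near $\sigma(R)$, define

$$\Theta(g)=w^T\Phi\,g(R)\,\mathbf 1.$$

**Lemma 5.1.** *For $K_N$ we have $0<\Theta(1)<1$. The function*

$$g_N(z)=\frac1{10}\sum_{j=1}^N\frac{e^{-(n-j\Delta)z}-e^{-(n+j\Delta)z}}j$$

*satisfies $|g_N|\le1$ for $\operatorname{Re}z\ge0$, and $\Theta(g_N)\ge\frac3{40}\log(N+1)$.*

*Proof.* The classical bound $|\sum_{j\le N}j^{-1}\sin jx|\le1+\pi$ gives $|g_N|\le1$ on the imaginary axis. Since $g_N$ is a polynomial in $e^{-\Delta z}$, the bound holds in the right half-plane.

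Let $\bar x$ be the largest level ever attained, with the initial state drawn from $w$. For $t>0$, the interpretation above gives $\Theta(e^{-tz})=\Pr(\bar x\ge t)$. Hence

$$\Theta(g_N)=\frac1{10}\sum_{j=1}^N\frac{\Pr(n-j\Delta\le\bar x<n+j\Delta)}j\ge\frac{\log(N+1)}{10}\Pr(|\bar x-n|<\Delta). \tag{5.1}$$

We show that the last probability exceeds $3/4$.

Start the chain in $v_0$. In cycle $i$, the level falls by $\delta\zeta_i$, rises by $\xi_i$, and then falls by $\eta_i$. These variables are independent. Each $\zeta_i$ is standard exponential, and each $\xi_i$ and $\eta_i$ is a sum of $n$ standard exponentials.

In cycle $i$, the states $v_1,\dots,v_n$ lower the running minimum by at most $(\eta_i-\xi_i)^+$. By the law of large numbers, the running minimum decreases asymptotically by $\delta$ per cycle. The ergodic theorem for the chain generated by $-S$ therefore gives

$$1-w(v_0)\le\frac{\mathbb E(\eta_1-\xi_1)^+}\delta\le\frac{\sqrt{2n}}{2\delta}<\frac1{20}. \tag{5.2}$$

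Conditionally on starting in $v_0$, we have $\bar x=\max\{0,\sup_ix_i\}$, where

$$x_i=\sum_{l<i}(\xi_l-\eta_l-\delta\zeta_l)+\xi_i-\delta\zeta_i.$$

The second moment bound gives

$$\Pr(x_1\le n-\Delta)\le\frac{n+2\delta^2}{\Delta^2}=\frac{451}{2500}.$$

For $\theta=n^{-1/2}$, we have

$$\mathbb Ee^{\theta(\xi_1-\eta_1-\delta\zeta_1)}=\frac{(1-1/n)^{-n}}{16}\le\frac14,\qquad \mathbb Ee^{\theta(\xi_1-n)}=\Big(\frac{e^{-\theta}}{1-\theta}\Big)^n\le e.$$

Markov's inequality and a union bound now give

$$\Pr\Big(\sup_ix_i\ge n+\Delta\Big)\le\sum_{i\ge1}4^{1-i}e^{1-50}<\frac1{100}.$$

Thus $|\bar x-n|<\Delta$ with conditional probability greater than $4/5$. By (5.2), the probability in (5.1) exceeds $\frac{19}{20}\cdot\frac45>\frac34$.

Finally, $\Theta(1)$ is the probability that the level returns to $0$. It is positive because $\Phi>0$. It is less than one because $\sup_i x_i+\delta\zeta_1$ is almost surely finite and independent of the unbounded variable $\zeta_1$. $\square$

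**Theorem 5.1.** *Let $a,b>0$, let $k\ge0$ be an integer, and let $0<\varepsilon<1$. There is an irreducible $K\in\mathcal K$ with the following property. For every $r>0$ there is a separating transformation $f$, with $f(0)=1$, such that*

*(a) $|f|\le\varepsilon$ on $\mathbb D_+\cap\{|z|\ge r\}$, and $|f|\ge1/\varepsilon$ on $\mathbb D_-\cap\{|z|\ge r\}$;*

*(b) for this $K$, the steps before step $k$ can be carried out, and step $k$ breaks down.*

*In particular, the convergence factor is at most $\varepsilon^2$ when $r$ is small enough.*

*Proof.* We first produce the breakdown with two unrelated functions, one on each disc. We then join them into a single rational function.

*Choice of the two functions.* Put $\nu=2^k$, and choose $N$ with

$$\tfrac3{40}\log(N+1)\ge(80/\varepsilon)^{2\nu}. \tag{5.3}$$

Let $\mu=\min\{a,b\}/2$, and start with $K=\mu K_N$. This scaling multiplies $R$ and $S$ by $\mu$, and leaves $\Phi$, $\Psi$ and $w$ unchanged. Form $\Theta$ with the scaled $R$, and put $G(z)=g_N(z/\mu)$. Then $|G|\le1$ on $\mathbb D_+$ and $\Theta(G)\ge(80/\varepsilon)^{2\nu}$.

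For $\omega>1$, the principal powers of $\omega+G$ are analytic near $\mathbb D_+$. Define the real analytic functions

$$\theta_j(\omega)=\Theta\big((\omega+G)^{2^j/\nu}\big),\qquad0\le j\le k.$$

For $j<k$, Lemma 5.1 gives

$$\lim_{\omega\to\infty}\frac{\theta_k(\omega)-\theta_j(\omega)^{2^{k-j}}}\omega=\Theta(1)-\Theta(1)^{2^{k-j}}\ne0.$$

We may therefore fix $\omega\in[2,3]$ such that

$$\theta_k\ne\theta_j^{2^{k-j}}\qquad(j<k). \tag{5.4}$$

Since $\theta_k=\omega\Theta(1)+\Theta(G)\ge\Theta(G)$, the number $c=\theta_k^{-1/(2\nu)}$ is at most $\varepsilon/80$.

Let $\varphi(z)=1-z/(2b)$. We have $|\varphi|^2\le1-|z|^2/(4b^2)$ on $\mathbb D_+$, and $|\varphi|^2\ge1+|z|^2/(4b^2)$ on $\mathbb D_-$. Hence there is $c_1>0$ such that

$$|\varphi|\le e^{-c_1|z|^2}\ \text{ on }\mathbb D_+,\qquad|\varphi|\ge e^{c_1|z|^2}\ \text{ on }\mathbb D_-. \tag{5.5}$$

For an integer $L_0$ to be chosen, put

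$$g=c(\omega+G)^{1/\nu},\qquad h=c\,\varphi^{-L_0}.$$

Then $|g|\le4c$ on $\mathbb D_+$ and $|h|\le c$ on $\mathbb D_-$.

*A change of sign.* For $0\le j\le k$, consider

$$d_j(t)=\det\Big(I-\Phi\,\big(tg(R)\big)^{2^j}\,\Psi\,h(-S)^{2^j}\Big).$$

Zero is a simple eigenvalue of $S$, and its other eigenvalues have positive real parts. Thus $\varphi(-S)^{-L_0}\to\mathbf 1w^T$ as $L_0\to\infty$. Since $\Psi\mathbf 1=\mathbf 1$, it follows that

$$d_j(t)\longrightarrow1-(tc^2)^{2^j}\theta_j$$

uniformly for $t\in[1/2,3/2]$. For $j=k$, the limit is $1-t^\nu$. For $j<k$, it is nonzero at $t=1$ by (5.4). Hence we can fix $L_0$ and a closed interval $\mathcal T\subset[1/2,3/2]$ such that

$$\text{$d_j$ has no zero on $\mathcal T$ for $j<k$, and $d_k$ has opposite signs at the ends of $\mathcal T$.} \tag{5.6}$$

This property persists under sufficiently small uniform perturbations of the $d_j$.

*Passage to a nonsingular matrix.* Replace $K$ by $K+sI$ with $0<s<\mu$. The new matrix is irreducible and belongs to $\mathcal K$. By Lemma 2.1, its matrices $\Phi$ and $\Psi$ describe the invariant subspaces of $\mathcal H$ for the $n$ rightmost eigenvalues and for the remaining ones. These two groups are disjoint at $s=0$, so $\Phi,\Psi,R,S$ are continuous there. Thus (5.6) holds for small $s$.

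Fix such an $s$. The matrix $K$ is now final and does not depend on $r$. The spectra of $R$ and $-S$ lie in the interiors of their discs.

*Passage to polynomials.* Replace $g$ by a Taylor polynomial at $b$, multiplied by $(1-(1-z/b)^l)^2$. Replace $h$ by a Taylor polynomial at $-a$, multiplied by $(1-(1+z/a)^l)^2$. The Taylor polynomials converge uniformly on the respective closed discs. The extra factors are bounded by $4$ on those discs, and tend to $1$ locally uniformly in their interiors.

For sufficiently large degrees, (5.6) therefore persists. Now $g$ and $h$ are real polynomials divisible by $z^2$, and

$$|g|\le20c\le\varepsilon/4\ \text{ on }\mathbb D_+,\qquad|h|\le\varepsilon/4\ \text{ on }\mathbb D_-.$$

*Joining the two functions.* For $t\in\mathcal T$ and an integer $L$, define

$$f_t=\frac{tg+\varphi^L}{1+\varphi^Lh},\qquad\text{so that}\qquad\frac1{f_t}=\frac{h+\varphi^{-L}}{1+\varphi^{-L}tg}.$$

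Clearly $f_t(0)=1$. Choose $c_2>0$ such that $|tg|$ and $|h|$ are at most $y:=c_2|z|^2$ on both discs, for all $t\in\mathcal T$. If $c_1L\ge3c_2$, then (5.5) gives, on $\mathbb D_+$,

$$|tg|+|\varphi|^L(1+|h|)\le\min\{\tfrac12,y\}+e^{-2y}\le\min\{\tfrac12,y\}+\frac1{1+2y}\le1.$$

It follows that $|\varphi^Lh|<1$ and $|tg+\varphi^L|\le1-|\varphi^Lh|$. Thus $|f_t|\le1$ on $\mathbb D_+$. The same estimate, with $tg$ and $h$ interchanged and $\varphi^{-L}$ in place of $\varphi^L$, gives $|1/f_t|\le1$ on $\mathbb D_-$. So $f_t$ is separating.

As $L\to\infty$, we have $f_t\to tg$ on $\mathbb D_+$ and $1/f_t\to h$ on $\mathbb D_-$. The convergence is uniform in $t$ and outside any neighbourhood of $0$. This proves (a) for large $L$. It also shows that

$$\det\Big(I-\Phi f_t(R)^{2^j}\Psi\,(1/f_t)(-S)^{2^j}\Big)\longrightarrow d_j(t)$$

uniformly on $\mathcal T$. These determinants are real and continuous in $t$, and they satisfy (5.6) for large $L$. By the intermediate value theorem, there is $t\in\mathcal T$ for which the $k$th determinant vanishes and the earlier ones do not. Lemmas 2.3(a) and 2.2 give (b). $\square$

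**Remark 5.1.** By (5.3), the order $2n+1$ of $K$ can be taken to be at most $\exp(C_k\varepsilon^{-2^{k+1}})$, where $C_k$ depends only on $k$. We have not estimated the degree of $f$.

## 6 Numerical examples

The values below are evaluated from the formulas above and from the eigenvalues of $R$ and $S$. They are not the results of floating-point runs.

**Example 6.1.** Let $a=b=1$ and $f(z)=(1-z)^2/(1+z)^2$. In the basis $1-z,\ 1+z$,

$$T_+=\frac12\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad T_-=\frac12\begin{pmatrix}1&1\\0&1\end{pmatrix}.$$

Since $T_-=T_+^T$, we have $\hat\rho(f)=\|T_+\|_2=(1+\sqrt5)/4<1$. This agrees with the known fact that step $1$ of the SDA with these parameters never breaks down.

**Example 6.2.** In Example 5.1 of [18], with $\xi=1.5$, we have $a=4.5$, $b=3$, $\sigma(R)=\{0,4\}$ and $\sigma(S)=\{1,6\}$. Take $\alpha=a$ and $\beta=b$. The threshold (4.7) is $1.8$, and above it $\kappa=\frac7{12}\cdot\frac{\gamma}{\gamma+1}$.

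| $\gamma$ | $\infty$ (ADDA) | $6.75$ (value in [18]) | $3$ | $1.8$ |
|---|---|---|---|---|
| $\kappa$ | $0.583$ | $0.508$ | $0.438$ | $0.375$ |

**Example 6.3.** In Example 5.3 of [18], we have $a=26$, $b=28$, $\sigma(R)=\{4,49\}$, and $S$ is singular. Again take $\alpha=a$ and $\beta=b$. The threshold (4.7) is approximately $13.48$.

| $\gamma$ | $\infty$ (ADDA) | $30.15$ (value in [18]) | $16$ | threshold |
|---|---|---|---|---|
| $\kappa$ | $0.743$ | $0.644$ | $0.557$ | $0.685$ |

Thus the smallest admissible parameter need not give the smallest convergence factor.

## 7 Conclusions

For nonsingular $M$-matrices with prescribed diagonal bounds, the rational transformations that never cause a breakdown are characterized by one joint spectral radius condition for each step. In degree at most two, these conditions reduce to the separation of two discs, which determines the parameter region of the DAGT exactly. For unrestricted degree and order, no fixed margin of separation guarantees that a given step exists. The least degree of a separating transformation that is not admissible is at least three, and we have not determined it.
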